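# A Lower Bound for Least-Squares Certificates and Lasso Sign Recovery with Arbitrary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least-squares dual certificate gives the shortest known proofs of nonuniform sparse recovery. Its validity, known in statistics as the irrepresentable condition, also governs whether the Lasso finds the correct signs. For Gaussian matrices it requires about $2s\ln N$ measurements, where $s$ is the sparsity and $N$ the signal length. We prove a converse that makes no assumption on the structure of the real $m\times N$ measurement matrix. If $s\to\infty$, $m=o(N)$, and the certificate is valid with probability tending to one for random signed supports of each size up to $s$, then $m\ge(2-o(1))\,s\ln s$. When $s=N^{1-o(1)}$ and $s\ln s=o(N)$, Gaussian matrices are therefore optimal among all matrices, including the constant. We also show that if $m/N$ stays bounded away from one, no matrix makes the Lasso sign consistent on random signed supports of all sizes up to a fixed fraction of $N$.

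## 1 Introduction

Compressive sensing seeks to reconstruct an $s$-sparse vector $x\in\mathbb R^N$, that is, one with at most $s$ nonzero entries, from $y=Ax$, where $A\in\mathbb R^{m\times N}$ and $m<N$. The standard method is

$$\min_z\|z\|_1\quad\text{subject to}\quad Az=y.\tag{1.1}$$

Success is usually proved by exhibiting a dual certificate. Let $S=\operatorname{supp}(x)$, let $a_1,\dots,a_N$ be the columns of $A$, and let $A_S^\dagger$ be the pseudo-inverse of the column submatrix $A_S$. The simplest candidate is the least-squares vector $(A_S^\dagger)^*\operatorname{sgn}(x^S)$. It leads to the condition

$$A_S\text{ is injective},\qquad |\langle A_S^\dagger a_\ell,\operatorname{sgn}(x^S)\rangle|\le1\quad\text{for all }\ell\notin S.\tag{1.2}$$

With strict inequalities, (1.2) guarantees that (1.1) recovers $x$ [10]. Ayaz and Rauhut [1] verified it with $m\approx2s\ln N$ for Gaussian and Bernoulli matrices. They pointed out that the logarithm is larger than the $\ln(N/s)$ that suffices for (1.1) itself.

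This loss matters beyond the proof technique, because (1.2) is essentially necessary for the Lasso to select the correct variables [13, 17, 18, 19]. It is therefore natural to ask whether a better matrix could remove the loss, or at least lower the constant $2$. Candidates include correlated, sparse, spatially coupled and algebraic designs, as well as designs with very unequal column norms.

We show that none of them can do so when $s=N^{1-o(1)}$ and $s\ln s=o(N)$. This is a range in which the ratio of the two logarithms is unbounded. Our bounds require no incoherence, normalization or conditioning, and no margin in (1.2).

## 2 Main results

Throughout, $A$ is a real $m\times N$ random matrix with an arbitrary distribution. Deterministic matrices are included. Let $x_t$ be independent of $A$ and uniformly distributed on the vectors in $\{0,\pm1\}^N$ with exactly $t$ nonzero entries. Set

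$$\varepsilon(A,s)=\max_{1\le t\le s}\mathbb P\big(\text{(1.2) fails for }A\text{ and }x_t\big).$$

If (1.2) holds with probability at least $1-\varepsilon$ for each fixed $s$-sparse vector, then $\varepsilon(A,s)\le\varepsilon$. Lower bounds on $\varepsilon(A,s)$ thus exclude both nonuniform and average-case guarantees.

### 2.1 Strongly underdetermined case

**Theorem 2.1.** *For every $\eta\in(0,1)$ there are $\delta,\varepsilon_0>0$ and $s_0$ with the following property. If $s_0\le s\le N$, $m\le\delta N$ and*

$$m\le(2-\eta)\,s\ln s,$$

*then every real $m\times N$ random matrix satisfies $\varepsilon(A,s)\ge\varepsilon_0$.*

Let $m^*(N,s,\varepsilon)$ be the least $m$ for which some random matrix satisfies (1.2) with probability at least $1-\varepsilon$ for each fixed $s$-sparse vector. The proof of [1, Theorem 2.1] gives $m^*\le(2+o(1))s\ln(N/\varepsilon)$ as $s\to\infty$. Together with Theorem 2.1 this yields the following.

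**Corollary 2.2.** *Let $N\to\infty$ with $s=N^{1-o(1)}$ and $s\ln s=o(N)$. If $\varepsilon\to0$ and $\varepsilon\ge N^{-o(1)}$, then*

$$m^*(N,s,\varepsilon)=(2+o(1))\,s\ln N.$$

**Remark:** For $s=N^b$ with fixed $b\in(0,1)$, the two bounds determine $m^*$ only up to the factor $1/b$, and we do not close this gap. One cannot replace $\ln s$ by $\ln N$ for all $N$. Indeed, assign each column at random to one of $\lceil s^2/\varepsilon\rceil$ mutually orthogonal planes, and use pairwise nonparallel unit vectors. Then (1.2) holds unless two columns of the support share a plane, so $m^*\le2\lceil s^2/\varepsilon\rceil$ for every $N$.

### 2.2 Proportional case

**Theorem 2.3.** *For every $\eta\in(0,1)$ there are $C,\varepsilon_0>0$ and $N_0$ with the following property. If $N\ge N_0$, $m\le(1-\eta)N$ and*

$$CN\,\frac{\ln\ln N}{\ln N}\le s\le N,$$

*then every real $m\times N$ random matrix satisfies $\varepsilon(A,s)\ge\varepsilon_0$.*

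In contrast, when $m/N$ is fixed, (1.1) with a Gaussian matrix recovers vectors of sparsity proportional to $N$ [7].

### 2.3 The Lasso

Let $y=Ax+e$. We say that the Lasso *finds the signs of $x$* if, for some $\lambda>0$, the function $\frac12\|y-Az\|_2^2+\lambda\|z\|_1$ has a unique minimizer and this minimizer has the sign vector of $x$. The parameter $\lambda$ may depend on $A$, $x$ and $e$.

**Corollary 2.4.** *Under the assumptions of Theorem 2.1 or Theorem 2.3 there is $t\le s$ with the following property. Let $\operatorname{sgn}(x)=x_t$, with arbitrary magnitudes, and let $e$ be a symmetric random vector independent of $(A,x)$, possibly zero. Then the Lasso fails to find the signs of $x$ with probability at least $\varepsilon_0/2$.*

These results bound the failure probability away from zero at some sparsity level $t\le s$. We do not prove that it tends to one.

### 2.4 Relation to previous work

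Condition (1.2) is due to Fuchs [10]. Its role for the Lasso was identified by Meinshausen and Bühlmann [13], Zhao and Yu [18] and Zou [19]. Wainwright [17] proved that $2s\ln(N-s)$ is the sharp threshold for standard Gaussian matrices; see also Dossal et al. [8]. His converse extends to correlated Gaussian rows, with a constant that depends on the covariance and can degenerate. Su, Bogdan and Candès [14] quantified the failure of the Lasso at linear sparsity, again for Gaussian matrices. Tropp [15] and Candès and Plan [3] proved sufficient conditions of order $s\ln N$ for incoherent matrices and random signed supports.

For (1.1) itself, $(2+o(1))s\ln(N/s)$ Gaussian measurements suffice when $s=o(N)$ [4, 7]. Linear sparsity on random supports was recently reached for subsampled Fourier matrices as well [5]. The familiar lower bounds that hold for every matrix, such as the one for uniform recovery in [9], have order $s\ln(N/s)$ and do not see the factor $\ln s$. We know of no earlier bound of order $s\ln s$ for (1.2) on random supports that covers all matrices.

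The proof borrows several ideas. The second moment argument in Section 3.6 is a form of soft covering [11]. The orthogonality of recursive residuals, used in Section 3.5, goes back to [2]. Appendix C adapts the reweighting of leverage scores from [6].

## 3 Proofs

The idea is to write a rescaled column $\ell$ as a combination of the other rescaled columns, with coefficients whose squares sum to about $m/N$. We then bias the random support and signs along these coefficients. The bias costs relative entropy about $m/(2s)$ and forces a violation of (1.2) at $\ell$. If $m/(2s)<\ln s$, an unbiased signal resembles a biased one for some $\ell$. Most of the work lies in handling $A_S^\dagger$ without any bound on its norm.

### 3.1 Notation

We argue by contradiction. If one of the theorems fails for some $\eta$, there is a sequence of counterexamples with $s\to\infty$ and $\varepsilon(A,s)\to0$.

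- For Theorem 2.1 we may assume $m=o(N)$. Injectivity forces $s\le m$.
- For Theorem 2.3 we may assume $s\ln N/(N\ln\ln N)\to\infty$ and, after decreasing $s$, that $s=o(N)$.

Fix $0<\kappa\le1/200$, small in terms of $\eta$, and put

$$L=\ln s,\qquad\mu=L^{-1/4},\qquad E=2/\kappa^2.$$

Constants may depend on $\eta$ and $\kappa$. We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $L$. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$.

We abbreviate $T\cup\{j\}$ and $T\setminus\{j\}$ by $T+j$ and $T-j$. The projection onto the orthogonal complement of the range of $A_T$ is $P_T^\perp$. If $A_T$ is injective, we set $c_T(i)=A_T^\dagger a_i$, extended by zeros outside $T$.

Let $\operatorname{fail}(T)$ be the fraction of sign patterns on $T$ that violate (1.2). We call $T$ *good* if $\operatorname{fail}(T)\le\varepsilon_1$, where $\varepsilon_1\to0$ sufficiently slowly. Lemma A.1 with $u=0$ shows that, for every fixed $K$ and large $s$, good sets satisfy

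$$|\langle c_T(i),v\rangle|\le1\quad\text{whenever }\|v\|_\infty\le1,\ \|v\|_2\le K.\tag{3.1}$$

In particular, $\|c_T(i)\|_2\le1$ for all $i$.

If $T$ contains each index $j$ independently with probability $q_j$, then for $q_j<1$ and every function $\Phi$,

$$\mathbb E\big[1_{j\in T}\,\Phi(T)\big]=\frac{q_j}{1-q_j}\,\mathbb E\big[1_{j\notin T}\,\Phi(T+j)\big].\tag{3.2}$$

If all $q_j$ equal $p$, we call $T$ *$p$-random*.

### 3.2 A reduction

Put $n_0=\min\{N,\lceil sL^2\rceil\}$ and $p=(1-2\kappa)s/n_0$. Then $L^{-2}/2\le p=o(1)$.

**Lemma 3.1.** *There is a deterministic matrix with columns $a_1,\dots,a_n\in\mathbb R^m$, where $n=(1-o(1))n_0$, with the following properties.*

*(i) A $p$-random subset of $[n]$ is good with probability $1-o(1)$.*

*(ii) There is $\Omega_0\subset[n]$ with $|\Omega_0|\ge(1-2\kappa)n$ such that, for $\ell\in\Omega_0$, we have $r_\ell:=\|a_\ell\|_2^2>0$, and $b_\ell:=a_\ell/r_\ell$ satisfies*

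$$\max_j|\langle a_j,b_\ell\rangle|\le1,\qquad\sum_j\langle a_j,b_\ell\rangle^2\le E/p.\tag{3.3}$$

*Proof.* Choose a uniform $n_0$-subset $U$ of $[N]$, a $\kappa p$-random $T_0\subset U$, and a $p$-random $T\subset U\setminus T_0$. Given their sizes, $T_0$ and $T_0\cup T$ are uniform subsets of $[N]$. These sizes exceed $s$ with exponentially small probability. Using (3.2) for the last two estimates, we obtain

$$\mathbb E\operatorname{fail}(T_0\cup T)=o(1),\qquad\mathbb E\sum_{\ell\in U\setminus T_0}\operatorname{fail}(T_0+\ell)=o(n_0),$$

$$\mathbb E\sum_{\ell\in U\setminus T_0}1_{T_0+\ell\text{ good}}\sum_{j\in U}c_{T_0+\ell}(j)_\ell^2\le\frac1{\kappa p}\,\mathbb E\,1_{T_0\text{ good}}\sum_{j\in U}\|c_{T_0}(j)\|_2^2\le\frac{n_0}{\kappa p}.$$

By Markov's inequality we can fix $A$, $U$ and $T_0$ so that $|T_0|\le s$, the first two estimates still hold, and the double sum is at most $2n_0/(\kappa p)$.

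The new columns are $P_{T_0}^\perp a_j$ for $j\in U\setminus T_0$. Their coefficient vectors $c_T(i)$ are the restrictions to $T$ of the old vectors $c_{T_0\cup T}(i)$. If a pattern $\sigma$ on $T$ fails for the new matrix, then for every $\sigma_0$ on $T_0$ at least one of $(\pm\sigma_0,\sigma)$ fails for the old one. This gives (i).

The old coefficient $c_{T_0+\ell}(j)_\ell$ is the new $\langle a_j,b_\ell\rangle$. Hence (ii) follows from (3.1) and Markov's inequality. □

From now on $A$ denotes this matrix. We write $r_j=\|a_j\|_2^2$ and $b_j=a_j/r_j$ for every nonzero column, and $\rho_{\ell j}=\langle a_\ell,a_j\rangle/\sqrt{r_\ell r_j}$.

### 3.3 A leave-one-out identity

Fix $\ell\notin T$ with $A_{T+\ell}$ injective. Define

$$d=\frac{\|P_T^\perp a_\ell\|_2^2}{r_\ell},\qquad c=c_T(\ell),\qquad\Gamma=\frac cd,\qquad y_T=\frac{P_T^\perp a_\ell}d=\frac{a_\ell}d-\sum_{j\in T}\Gamma_ja_j,$$

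$$\beta_j(T)=c_{T+\ell}(j)_\ell,\qquad g_j(T)=\langle y_T,b_j\rangle=\frac{r_\ell}{r_j}\,\beta_j(T).$$

Thus $g_\ell(T)=1$, and $g_j(T)=0$ for $j\in T$. If $A_{T+\ell}$ is not injective, we set $\beta_j(T)=\infty$. For $j\in T$ let

$$\bar\theta_j=\frac{\|P_{T-j}^\perp a_j\|_2^2}{r_j}\le1,\qquad\theta_j=\frac{\|P_{T-j+\ell}^\perp a_j\|_2^2}{r_j}\le1-\rho_{\ell j}^2.$$

Note that $\bar\theta_j$ does not depend on $\ell$.

**Lemma 3.2.** *For $j\in T$ we have $0\le c_j\beta_j(T-j)\le1$ and*

$$\theta_j=\bar\theta_j\big(1-c_j\beta_j(T-j)\big),\qquad\theta_j\Gamma_j=g_j(T-j).\tag{3.4}$$

*Suppose further that $h\in wb_\ell+\operatorname{range}(A_T)$ and that $f=A^*h$ has $f_\ell=1$. Then for every $v$,*

$$\langle c,f+v\rangle\le1\iff\langle\Gamma,v\rangle\le w.\tag{3.5}$$

*Proof.* Apply $P_{T-j}^\perp$ to $a_\ell$ and $a_j$. Let $\tilde r_\ell,\tilde r_j$ be the squared norms of the results and $k$ their inner product. Then $c_j=k/\tilde r_j$ and $\beta_j(T-j)=k/\tilde r_\ell$. With $\tilde\rho^2=k^2/(\tilde r_\ell\tilde r_j)$ we have $d=(1-\tilde\rho^2)\tilde r_\ell/r_\ell$ and $\theta_j=(1-\tilde\rho^2)\tilde r_j/r_j$. This gives (3.4).

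Finally, $\langle c,f\rangle=\langle h,a_\ell-P_T^\perp a_\ell\rangle=1-wd$, which gives (3.5). □

### 3.4 The key proposition

Suppose that for each $\ell$ in a set $\mathcal L_0\subset\Omega_0$ we have chosen $h_\ell\in\mathbb R^m$ such that $f=A^*h_\ell$ satisfies

$$f_\ell=1,\qquad\|f\|_\infty\le1,\qquad\|f\|_2^2\le4E/p.\tag{3.6}$$

We often suppress the dependence on $\ell$. The set $D=\{j:|f_j|>0.01\}$ contains $\ell$ and has $O(1/p)$ elements. Let $R$ be the set provided by Lemma C.1 for $\ell$ and $D$, and put

$$Y_\ell=R\cup\{j:|f_j|>1/L\}.$$

Then $|Y_\ell|\le\mathrm{poly}$. Let $\Omega$ consist of those $j\in\Omega_0$ that lie in at most $L\max_\ell|Y_\ell|$ of the sets $Y_\ell$. Double counting gives $|\Omega_0\setminus\Omega|\le n/L$.

**Proposition 3.3.** *For large $s$ there is no set $\mathcal L\subset\mathcal L_0$ with $|\mathcal L|\ge\kappa n/3$ for which the following data exist. Each $\ell\in\mathcal L$ has a number $w\in[\mu,1]$, a set $F\not\ni\ell$, a vector $\phi$ supported on $\Omega\setminus(F+\ell)$, and a vector $\psi$ supported on $D\cap\Omega$, such that, uniformly in $\ell$:*

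*(P1) $h_\ell\in wb_\ell+\operatorname{range}(A_F)$ and $|F|\ln(2/p)\le\kappa L$.*

*(P2) $\|\phi\|_2^2\le2(1-5\kappa)pL$, $\ \sum_j|\psi_j|\,r_\ell/r_j=o(w)$, and*

$$(1+\kappa)wb_\ell-\sum_j(\phi_j+\psi_j)b_j\in\operatorname{range}(A_F).$$

*(P3) If $j\in D$ and $\phi_j\ne0$, then $1-|f_j|\ge\frac\mu2(1-\rho_{\ell j}^2)$.*

*(P4) The matrix whose rows are the vectors $\phi$ has operator norm at most $\mathrm{poly}$, and each index lies in at most $\mathrm{poly}$ of the sets $F$.*

We first deduce the theorems by constructing such data.

### 3.5 Proofs of Theorems 2.1 and 2.3

For $\Omega'\subset\Omega$, let $\Pi$ be the orthogonal projection onto the row space of the matrix $(b_j)_{j\in\Omega'}$. If $\Pi_{\ell\ell}<1$, then

$$b_\ell=\sum_{j\ne\ell}\frac{\Pi_{\ell j}}{1-\Pi_{\ell\ell}}\,b_j,\qquad\sum_{j\ne\ell}\Big(\frac{\Pi_{\ell j}}{1-\Pi_{\ell\ell}}\Big)^2=\frac{\Pi_{\ell\ell}}{1-\Pi_{\ell\ell}}.\tag{3.7}$$

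We have $\operatorname{tr}\Pi\le m$. So if $|\Omega'|\ge(1-5\kappa)n$, at least $\kappa n/3$ indices satisfy

$$\Pi_{\ell\ell}\le(1+\kappa)m/|\Omega'|.\tag{3.8}$$

**Proof of Theorem 2.3.** Take $\mathcal L_0=\Omega_0$, $h_\ell=b_\ell$ and $\Omega'=\Omega$, and define $\mathcal L$ by (3.8). For small $\kappa$ we have $\Pi_{\ell\ell}\le1-\eta/2$ on $\mathcal L$.

Put $w=1$, $F=(D\cap\Omega)-\ell$ and $\psi=0$. Outside $F$, let $\phi$ be $1+\kappa$ times the coefficients in (3.7). Since $p^{-1}\ln(2/p)=o(L)$ and $\|\phi\|_2^2=O(1)=o(pL)$, properties (P1) and (P2) hold. Property (P3) is vacuous.

The entries deleted from (3.7) form a matrix with bounded entries and at most $\mathrm{poly}$ nonzero entries in each row and column. This gives (P4), and Proposition 3.3 is contradicted. □

**Proof of Theorem 2.1.** Here $m=o(n)$ and $m/n\le(2-\eta)(1+O(\kappa))pL$. Call an ordered pair $(\ell,k)$ of distinct elements of $\Omega_0$ *critical* if

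$$1-|\langle a_\ell,b_k\rangle|<\mu(1-\rho_{\ell k}^2).$$

Choose a maximal family of disjoint critical pairs.

*Case 1: the family has at most $\kappa n$ pairs.* Take $\mathcal L_0=\Omega_0$ and $h_\ell=b_\ell$. Let $\Omega'$ be $\Omega$ without the members of these pairs, and define $\mathcal L$ by (3.8). Put $w=1$, $F=\emptyset$ and $\psi=0$, and let $\phi$ be $1+\kappa$ times the coefficients in (3.7).

Then $\|\phi\|_2^2\le(2-\eta)(1+O(\kappa))pL$, so (P2) holds for small $\kappa$. By maximality $\Omega'$ contains no critical pair, which gives (P3). Properties (P1) and (P4) are immediate. This contradicts Proposition 3.3.

*Case 2: the family has more than $\kappa n$ pairs.* Changing signs of columns, we may assume that $\langle a_\ell,b_k\rangle\ge0$ for each pair $(\ell,k)$. By (3.3) and criticality, $\rho_{\ell k}^2<1$. Define

$$w'=\frac{1-\langle a_\ell,b_k\rangle}{1-\rho_{\ell k}^2}\in[0,\mu),\qquad h'=w'b_\ell+\big(1-w'\langle a_k,b_\ell\rangle\big)b_k.$$

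The vector $f'=A^*h'$ satisfies $f'_\ell=f'_k=1$ and $\|f'\|_2^2\le4E/p$.

We claim that fewer than $\sqrt n$ pairs have $\|f'\|_\infty>1$. Otherwise a $p$-random set $T$ contains such a pair with probability $1-o(1)$. Order these pairs and condition on which one is the first contained in $T$. This conditions the remaining coordinates on a decreasing event.

Decreasing events are positively correlated under product measures [12]. Hence, with conditional probability at least $\frac12(1-p)^{4E/p}$, the set $T$ contains no $j$ with $|f'_j|>1$ and satisfies $\sum_{j\in T}(f'_j)^2\le2+8E$. Such a set is not good. If it were, then $h'\in\operatorname{range}(A_T)$ would give $f'_i=\langle c_T(i),f'\rangle$ for all $i$, contrary to (3.1). The probability is bounded away from zero, so Lemma 3.1(i) proves the claim.

Let $\mathcal L_0$ consist of the first entries of the remaining pairs, and set

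$$h_\ell=(1-\mu)h'+\mu b_\ell,\qquad w=(1-\mu)w'+\mu\in[\mu,2\mu],\qquad F=\{k\}.$$

Then (3.6) and (P1) hold. If $r_j\le r_\ell$, then $|\langle a_j,b_\ell\rangle|\le|\rho_{\ell j}|$, and therefore

$$1-|f_j|\ge\mu(1-|\rho_{\ell j}|)\ge\tfrac\mu2(1-\rho_{\ell j}^2).\tag{3.9}$$

We now represent $b_\ell$ mainly through such indices $j$. Order $\Omega$ by nondecreasing $r_j$. On the span of $(b_j)_{j\in\Omega}$ define, for $\ell\in\Omega$,

$$\Sigma_\ell=L^{-6}\sum_{j\in\Omega}b_jb_j^*+\sum_{j<\ell}b_jb_j^*,\qquad\pi_{\ell j}=\langle b_j,\Sigma_\ell^{-1}b_\ell\rangle,\qquad\tau_\ell=\pi_{\ell\ell}.$$

With $\chi_{\ell j}=(L^{-6}+1_{j<\ell})\pi_{\ell j}$ we have

$$b_\ell=\sum_{j\in\Omega}\chi_{\ell j}b_j,\qquad\sum_{j\in\Omega}(L^{-6}+1_{j<\ell})\pi_{\ell j}^2=\tau_\ell.$$

In particular, $\sum_j\chi_{\ell j}^2\le2\tau_\ell$, and $|\chi_{\ell j}|\le L^{-3}\sqrt{\tau_\ell}$ for $j\ge\ell$.

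Telescoping determinants gives $\prod_\ell(1+\tau_\ell)\le(1+L^6)^m$. Thus all but $\kappa n/2$ indices satisfy $\ln(1+\tau_\ell)=O((m/n)\ln L)$. Since $m=o(n)$, these indices satisfy

$$\tau_\ell\le(m/n)L^{o(1)}.$$

Let $\mathcal L$ be the set of such indices in $\mathcal L_0\cap\Omega$. Then $|\mathcal L|\ge\kappa n/3$.

Consider the numbers $(1+\kappa)w\chi_{\ell j}$ for $j\ne k$. Assign them to $\psi$ if $j\in D$ and $j\ge\ell$, and to $\phi$ otherwise. Then (3.9) gives (P3). Moreover,

$$\|\phi\|_2^2\le pL^{1/2+o(1)},\qquad\sum_j|\psi_j|\frac{r_\ell}{r_j}\le2w|D|L^{-3+o(1)}=o(w),$$

so (P2) holds.

For (P4), consider the vectors

$$z_\ell=\big((L^{-3}\pi_{\ell j})_j,\ (1_{j<\ell}\pi_{\ell j}-1_{j=\ell})_j\big)\in\mathbb R^\Omega\oplus\mathbb R^\Omega.$$

If $\ell'<\ell$, then $z_{\ell'}$ is a linear dependence among $(L^{-3}b_j)_{j\in\Omega}$ and $(b_j)_{j<\ell}$. On these coordinates, $z_\ell$ lists the values of the functional $\langle\cdot,\Sigma_\ell^{-1}b_\ell\rangle$. Hence the $z_\ell$ are orthogonal, with squared norms $1+\tau_\ell$.

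It follows that $(\chi_{\ell j})_{\ell\in\mathcal L,j\in\Omega}$ has norm at most $\mathrm{poly}$. To obtain $\phi$ we rescaled its rows and deleted at most $\mathrm{poly}$ entries in each row and column. So (P4) holds, and Proposition 3.3 is again contradicted. □

### 3.6 Proof of Proposition 3.3

Suppose that such data exist.

**Step 1: biasing the support.** Put $\omega=p/(1-p)$ and $\xi_j=\phi_j/\omega$, so that

$$\omega\sum_j\xi_j^2\le2(1-5\kappa)L.\tag{3.10}$$

Define

$$G=G_\ell=\{\ell\}\cup F\cup(Y_\ell\cap\Omega)\cup\{j:|\xi_j|>1/L\}.$$

Each $G_\ell$ has at most $\mathrm{poly}$ elements. By (P4) and the definition of $\Omega$, each index lies in at most $\mathrm{poly}$ of these sets.

Split $G\setminus(F+\ell)$ into three parts. The set $G_1$ is the part in $D$, the set $G_2$ is the part outside $D$ where $|\xi_j|>3$, and $G_3$ is the rest. Put $Z=F\cup G_1\cup G_2$ and

$$H(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u).$$

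Define

$$\lambda_j=\begin{cases}1+2|\xi_j|/\mu,&j\in G_1,\\1.02\,|\xi_j|,&j\in G_2,\\\sqrt{1+\xi_j^2},&j\in G_3,\\1,&j\notin G,\end{cases}\qquad\zeta_j=\frac{\xi_j}{\lambda_j},\qquad\iota_j=\begin{cases}\ln2,&j\in Z,\\H(|f_j|+|\zeta_j|),&j\in G_3,\\H(\zeta_j),&j\notin G,\end{cases}$$

with $\zeta_j=0$ on $F$. On $G_3$ we have $|f_j|+|\zeta_j|\le0.96$.

Let $\mathbb P_0$ be the law of a $p$-random set. Let $\mathbb Q_\ell$ be the product law under which $\ell\notin T$, $F\subset T$, and every other $j$ has odds $q_j/(1-q_j)=\omega\lambda_j$. Then $q_j\ge p$ for $j\ne\ell$. Write

$$\Lambda_\ell=d\mathbb Q_\ell/d\mathbb P_0,\qquad I_\ell(T)=\sum_{j\in T}\iota_j.$$

We claim that, outside an event of negligible $\mathbb Q_\ell$-probability,

$$\ln\Lambda_\ell\le0.39L,\qquad I_\ell\le L,\qquad\ln\Lambda_\ell+I_\ell\le(1-3\kappa)L.\tag{3.11}$$

The relative entropy of a coordinate with odds $\omega\lambda$ has derivative $\omega\ln\lambda/(1+\omega\lambda)^2$ in $\lambda$. Since $\ln\lambda\le\lambda/e$, for $\lambda\ge1$ this entropy is at most

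$$\omega(\lambda\ln\lambda-\lambda+1)\le\omega(\lambda^2-1)/(2e).$$

So an index in $G_2\cup G_3$ contributes at most $0.192\,\omega\xi_j^2$ to $\mathbb E\ln\Lambda_\ell$. Using $q_j\le\omega\lambda_j$, we bound the contributions to $\mathbb E(\ln\Lambda_\ell+I_\ell)$ as follows.

- The set $F+\ell$ contributes at most $\kappa L+o(1)$.
- By Cauchy–Schwarz, $\omega\sum_{G_1}\lambda_j=O(L^{3/4})$. Hence $G_1$ contributes $O(L^{3/4}\ln L)$.
- An index in $G_2$ contributes at most $\omega(0.192\,\xi_j^2+1.02|\xi_j|\ln2)\le\omega\xi_j^2/2$.
- On $G_3$ we use that, for $\lambda=\sqrt{1+\xi^2}$,
$$\lambda\ln\lambda-\lambda+1+\lambda H(\xi/\lambda)=\xi\operatorname{arsinh}\xi-\lambda+1\le\xi^2/2.$$
The terms $f_j$ add a total of $O\big(\omega\sum_j|f_j|(|f_j|+|\xi_j|)\big)=O(\sqrt L)$.
- An index outside $G$ contributes at most $(1+o(1))\omega\xi_j^2/2$.

By (3.10),

$$0\le\mathbb E\ln\Lambda_\ell\le(0.389+o(1))L,\qquad\mathbb E(\ln\Lambda_\ell+I_\ell)\le(1-4\kappa+o(1))L.$$

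Up to additive constants, $\ln\Lambda_\ell$ and $I_\ell$ are sums of independent nonnegative terms of size $O(\ln L)$ with total mean $O(L)$. Bernstein's inequality gives (3.11), with exceptional probability $e^{-cL/\ln L}$.

**Step 2: smoothing.** Choose $\ell$ uniformly in $\mathcal L$, and then choose $T$ according to $\mathbb Q_\ell$. Let $J$ be an independent $\alpha$-random set, where $\alpha=s^{-0.6}$, and put $T^+=T\cup J$. Unmarked expectations now refer to this experiment. Define

$$M(T)=\mathbb P_J(T\cup J\text{ is good}),\qquad\Delta_j(T)=M(T+j)-M(T).$$

For fixed $T$, the covariance of $1_{T^+\text{ good}}$ and $1_{j\in J}$ is $\alpha\Delta_j$. Bessel's inequality therefore gives $\sum_j\Delta_j^2\le1/\alpha$.

The weights $\nu_{\ell j}=\phi_j^2+1_{j\in G_\ell}$ have row and column sums at most $\mathrm{poly}$. By (3.11), up to a negligible error,

$$\mathbb E\sum_j\nu_{\ell j}\Delta_j^2\le\frac{s^{0.39}}{|\mathcal L|}\cdot\frac{\mathrm{poly}}\alpha\le s^{-0.01}\,\mathrm{poly}.$$

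By Cauchy–Schwarz,

$$\mathbb E\sum_j\nu_{\ell j}|\Delta_j|\quad\text{is negligible.}\tag{3.12}$$

Now pass from $\mathbb P_0$ to $\mathbb Q_\ell$ by changing the coordinates in $G_\ell$ one at a time. Each intermediate law obeys the first bound in (3.11), by the same proof. Changing coordinate $j$ alters the mean of $M$ by at most $(1-p)^{-1}$ times the current mean of $|\Delta_j|$. The preceding estimate shows that the total change, averaged over $\ell$, is negligible. Thus $\mathbb EM(T)\to1$ by Lemma 3.1(i).

Let $\mathcal O$ be the event $\sum_{j\in T\setminus(\Omega\cup F)}f_j^2\le8E$. It has probability at least $1/2$ and is unaffected by adding an element of $\Omega$ to $T$. For $W=M1_{\mathcal O}$ we obtain

$$\mathbb EW(T)\ge1/3.\tag{3.13}$$

Call an event *typical* if there is only a negligible probability that it fails while $\mathcal O$ occurs and $T^+$ is good. For an event $\mathcal E$ determined by $(\ell,T)$, this means that $\mathbb E[W1_{\mathcal E^c}]$ is negligible.

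**Step 3: biasing the signs.** Suppose that $T^+$ is good. Let $\mathcal A$ be its set of violating sign patterns, and put $c^+=c_{T^+}(\ell)$. For $\vartheta\in\{0,1\}$ define $u=u^{(\ell)}\in[-1,1]^{T^+}$ by

$$u_j=\begin{cases}\operatorname{sgn}(c_j^+),&j\in T\cap Z,\\f_j+\vartheta\theta_j\zeta_j,&j\in T\cap G_3,\\\vartheta\bar\theta_j\zeta_j,&j\in T\setminus G,\\0,&j\in T^+\setminus T.\end{cases}$$

Here $\operatorname{sgn}(0)=1$. Let $P_u$ be the law of independent signs with means $u_j$. Put $K=4\sqrt E+3$, and let $\varepsilon_K$ be the constant from Lemma A.1. We claim that typically

$$P_u(\mathcal A)\le\varepsilon_K.\tag{3.14}$$

Fix $\vartheta$, $T$ and $J$, and consider all $\ell$ with $\Lambda_\ell(T)>0$. On the columns in $T$, the matrix with rows $u^{(\ell)}$ differs from $(\vartheta\xi_{\ell j}\bar\theta_j)$ only where $j\in G_\ell$. Since $\bar\theta_j$ does not depend on $\ell$, (P4) bounds its norm by $\mathrm{poly}$. Consequently each $\ell$ has at most $\mathrm{poly}$ indices $\ell'$ with $|\langle u^{(\ell)},u^{(\ell')}\rangle|>1$.

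Fix an integer $1\le k\le L+1$. We show that at most $e^{k+\kappa L}\,\mathrm{poly}$ indices with $I_\ell\le k$ violate (3.14). Otherwise we could greedily select $Q=\lceil e^{k+\kappa L}\rceil$ of them whose vectors have pairwise inner products at most $1$.

Let $V_\ell(\sigma)=\prod_j(1+u_j^{(\ell)}\sigma_j)$ be the density of $P_u$ with respect to uniform signs. Under $P_u$, the variable $\ln V_\ell$ has mean $\sum_jH(u_j)\le k$ and variance $O(L)$. Thus the truncation $\tilde V_\ell=V_\ell1_{V_\ell\le Q}$ loses mass $o(1)$.

Under uniform signs we have $\mathbb E_\sigma\tilde V_\ell^2\le Q$, and distinct selected indices satisfy

$$\mathbb E_\sigma\tilde V_\ell\tilde V_{\ell'}\le\prod_j\big(1+u_j^{(\ell)}u_j^{(\ell')}\big)\le e.$$

The average of the selected $\tilde V_\ell$ therefore has second moment at most $4$. Integrating it over $\mathcal A$ gives $\varepsilon_K-o(1)\le2\sqrt{\varepsilon_1}$, which is impossible.

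By (3.11), and after splitting according to $I_\ell\in[k-1,k]$, the probability that $T^+$ is good and (3.14) fails is, up to a negligible error, at most

$$\frac1{|\mathcal L|}\sum_ke^{(1-3\kappa)L-k+1}\,e^{k+\kappa L}\,\mathrm{poly}\le s^{-2\kappa}\,\mathrm{poly}.$$

This proves the claim.

**Step 4: consequences for $T$.** By Lemma B.1 with $X=G\cup D$, typically

$$\|c-c^+\|_2\le s^{-0.04}\,\|c^+|_{(G\cup D)^c}\|_2,\qquad\|c\|_2\le2.\tag{3.15}$$

Apply the same lemma to $T+\ell$. It shows that $\mathbb E_{\mathbb Q_\ell}[M(T+\ell)1_{|\beta_j(T)|>2}]$ is negligible, uniformly in $\ell$ and $j$. Together with (3.12), this shows that typically

$$A_{T+\ell}\text{ is injective},\qquad|\beta_j(T)|\le2\quad\text{for all }j\in D.\tag{3.16}$$

The same two facts and (3.2) show that

$$\mathbb E\,M(T)\sum_{j\in T\setminus G}\xi_j^2\,1_{|\beta_j(T-j)|>2}=\mathbb E\sum_{j\notin T\cup G}\omega\xi_j^2\,M(T+j)\,1_{|\beta_j(T)|>2}$$

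is negligible. By (3.4), typically

$$\sum_{j\in T\setminus G}\zeta_j^2(\theta_j-\bar\theta_j)^2\le4L^{-2}\|c\|_2^2+\tfrac12\le1.$$

Typically also $\sum_{j\in T\setminus G}f_j^2\le16E$. The part outside $\Omega$ is controlled by $\mathcal O$. The part inside $\Omega$ has mean at most $4E$ and terms at most $L^{-2}$, so Bernstein's inequality applies.

Call a vector $v$ supported on $T$ *admissible* if it has the form $v_j=f_j+\vartheta\theta_j\zeta_j+v'_j$ on $T$, where $\vartheta\in\{0,1\}$ and

$$\|v'\|_2\le1,\qquad\|v\|_\infty\le1,\qquad|v_j|\le0.9\quad\text{for }j\notin G\cup D.$$

The preceding estimates give $\|(v-u)|_{T\setminus Z}\|_2\le K-1$. Since $I_\ell\le L$, we also have $\|v\|_2=O(\sqrt L)$.

By (3.15), $\langle c,v\rangle\le\langle c^+,v+v''\rangle$ for some $v''$ of norm $o(1)$ supported on $T^+\setminus(G\cup D)$. Lemma A.1 and (3.14) bound the right side by $1$. Thus typically $\langle c,v\rangle\le1$ for all admissible $v$.

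We apply this together with (3.5) to three choices.

1. Take $\vartheta=1$ and $v'=0$. The bound $|v_j|\le1$ follows from (P3) on $G_1$, and from $0.01+1/1.02<1$ on $G_2$.
2. Take $\vartheta=0$, with $v'$ of norm $1/2$ supported on $T\setminus D$.
3. Take $\vartheta=0$, with $v'$ having a single nonzero entry $\pm\mu\theta_j/2$, where $j\in T\cap D$ and $\phi_j\ne0$.

Using $\theta_j\Gamma_j=g_j(T-j)$, we conclude that typically

$$\sum_{j\in T}\zeta_j\,g_j(T-j)\le w,\qquad\|\Gamma|_{T\setminus D}\|_2\le2,\qquad\sum_{j\in T,\ \phi_j\ne0}g_j(T-j)^2\le4+\frac{4|D|}{\mu^2}.\tag{3.17}$$

**Step 5: averaging.** Let $\mathcal E$ be the typical event that $A_{T+\ell}$ is injective and (3.17) holds. If $\phi_j\ne0$, the law of $T+j$ has density at most $1/p$ with respect to $\mathbb Q_\ell$. Hence

$$\mathbb E_{\mathbb Q_\ell}\big[(W1_{\mathcal E^c})(T+j)\big]\le p^{-1}\,\mathbb E_{\mathbb Q_\ell}[W1_{\mathcal E^c}].\tag{3.18}$$

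Let $\mathcal E^*\subset\mathcal E$ be the event on which, in addition, (3.16) holds, the conclusion of Lemma C.1 holds, and $T+j\in\mathcal E$ for all $j\in R$ with $\phi_j\ne0$. These indices $j$ lie in $G$. By (3.12) and (3.18), $\mathcal E^*$ is typical.

In the rest of the proof, sums run over indices with $\phi_j\ne0$. On $\mathcal E^*$ we have

$$\sum_jg_j(T)^2\le\mathrm{poly},\qquad\sum_j\phi_j\,g_j(T)=(1+\kappa-o(1))\,w.\tag{3.19}$$

For the first bound, use Lemma C.1 outside $R$, and use (3.17) for $T+j$ when $j\in R\setminus T$. For the second, pair (P2) with $y_T$ and bound the terms $\psi_jg_j(T)$ by (3.16).

Put $W'=W1_{\mathcal E}$ and $W^*=W1_{\mathcal E^*}$. Terms with zero weight are read as zero. Since $\omega\lambda_j\zeta_j=\phi_j$, formulas (3.2) and (3.17) give

$$\mathbb EW\ge\mathbb E\,\frac{W'(T)}w\sum_{j\in T}\zeta_j\,g_j(T-j)=\mathbb E\,\frac1w\sum_{j\notin T}\phi_j\,g_j(T)\,W'(T+j).\tag{3.20}$$

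We replace $W'(T+j)$ by $W^*(T)$. By Cauchy–Schwarz, the error is at most

$$\frac1\mu\Big(\mathbb E\sum_j\phi_j^2\,|W'(T+j)-W^*(T)|\Big)^{1/2}\Big(\mathbb E\sum_{j\notin T}g_j(T)^2\big(1_{\mathcal E}(T+j)+1_{\mathcal E^*}(T)\big)\Big)^{1/2}.$$

The first expectation is negligible by (3.12), (3.18) and the typicality of $\mathcal E^*$. The second is at most $\mathrm{poly}$: use (3.2) and (3.17) for the terms with $1_{\mathcal E}(T+j)$, and (3.19) for the others.

Therefore (3.19) and (3.20) yield

$$\mathbb EW\ge(1+\kappa-o(1))\,\mathbb EW^*-o(1)=(1+\kappa)\,\mathbb EW-o(1).$$

This contradicts (3.13) and proves Proposition 3.3. □

### 3.7 Proof of Corollary 2.4

We return to the original matrix and condition on a pair $(A,x)$ that violates (1.2). Suppose that the Lasso finds the signs $\sigma=\operatorname{sgn}(x^S)$. Then $A_S$ is injective, since otherwise a small step in a suitable direction of its kernel would not increase the objective. Hence $|\langle A_S^\dagger a_\ell,\sigma\rangle|>1$ for some $\ell$ determined by $(A,x)$.

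By the optimality conditions, the residual equals $P_S^\perp e+\lambda(A_S^\dagger)^*\sigma$, and

$$\big|\langle A_S^\dagger a_\ell,\sigma\rangle+\lambda^{-1}\langle a_\ell,P_S^\perp e\rangle\big|\le1.$$

Whatever the value of $\lambda$, the second term must be nonzero and opposite in sign to the first. By symmetry of $e$, this has probability at most $1/2$. □

## A Biased signs

**Lemma A.1.** *For every $K>0$ there is $\varepsilon_K>0$ with the following property. Let $c\in\mathbb R^T$ and $Z\subset T$. Suppose that $u_j=\operatorname{sgn}(c_j)\in\{\pm1\}$ on $Z$, that $|u_j|\le0.98$ outside $Z$, and that $P_u(\langle c,\sigma\rangle>1)\le\varepsilon_K$. Then $\langle c,v\rangle\le1$ for all $v\in[-1,1]^T$ with $\|(v-u)|_{T\setminus Z}\|_2\le K$.*

*Proof.* Replace $v_j$ by $\operatorname{sgn}(c_j)$ whenever $j\in Z$ or $|v_j|>0.99$. This does not decrease $\langle c,v\rangle$, and afterwards $\|v-u\|_2\le200K$. Hence

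$$\mathbb E_u\Big(\frac{dP_v}{dP_u}\Big)^2=\prod_{j\notin Z}\Big(1+\frac{(v_j-u_j)^2}{1-u_j^2}\Big)\le e^{CK^2},$$

and so $P_v(\langle c,\sigma\rangle>1)\le(\varepsilon_Ke^{CK^2})^{1/2}$.

Under $P_v$, every sign is either deterministic or has mean in $[-0.99,0.99]$. The centered variable $X=\langle c,\sigma-v\rangle$ therefore satisfies $\mathbb EX^4\le C(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge C^{-1/2}(\mathbb EX^2)^{1/2}$, while

$$\mathbb E|X|=2\,\mathbb EX_+\le2\big(\mathbb EX^2\cdot P_v(X\ge0)\big)^{1/2}.$$

Thus $P_v(X\ge0)$ is at least a positive absolute constant, also when $X=0$. For small $\varepsilon_K$ this forces $\langle c,v\rangle\le1$. □

## B Removing a few columns

**Lemma B.1.** *Let $X\subset[n]$ with $|X|\le\mathrm{poly}$, and let $T$ have a product law with $q_j\ge p$ for $j\notin X$. Let $J$ be an independent $\alpha$-random set, where $\alpha=s^{-0.6}$, and put $T^+=T\cup J$. For each $i$, outside an event of negligible probability, if $T^+$ is good then*

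$$\|c_T(i)-c_{T^+}(i)\|_2\le s^{-0.04}\,\|c_{T^+}(i)|_{X^c}\|_2.$$

*The probability bound is uniform in $i$ and in the law of $T$.*

*Proof.* Outside a negligible event, $J\cap X=\emptyset$ and $|J|\le2\alpha n$. Given $T^+$, an element of $T^+\setminus X$ lies outside $T$ with probability at most $\alpha/p$. Composing the two orthogonal projections gives

$$c_T(i)=c_{T^+}(i)|_T+\sum_{j\in J\setminus T}c_{T^+}(i)_j\,c_T(j).\tag{B.1}$$

Put $B(J)=\big(\sum_{j\in J}\|c_T(j)\|_2^2\big)^{1/2}$, and let $J'$ be an independent copy of $J$. By (3.1),

$$\mathbb E\,1_{T^+\text{ good}}\sum_{i\in J'}\big\|c_{T^+}(i)|_{J\setminus(T\cup X)}\big\|_2^2\le\alpha^2n/p\le s^{-0.2}\,\mathrm{poly}.$$

So, outside a negligible event, (B.1) gives $B(J')\le\sqrt{2\alpha n}+B(J)/2$ whenever $T^+$ is good. If $T\cup J'$ is good too, the same bound holds with $J$ and $J'$ exchanged, and then $B(J)\le2\sqrt{2\alpha n}$.

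Let $\pi(T)$ be the conditional probability that $T^+$ is good and $B(J)>2\sqrt{2\alpha n}$. We have shown that $\mathbb E\pi(T)^2$ is negligible. Hence so is $\mathbb E\pi(T)$.

Finally, by Markov's inequality, outside a negligible event,

$$\|c_{T^+}(i)|_{J\setminus T}\|_2^2\le s^{0.1}(\alpha/p)\,\|c_{T^+}(i)|_{X^c}\|_2^2.$$

Inserting both bounds in (B.1) proves the claim with the factor $s^{-0.05}\,\mathrm{poly}$. □

## C A sampling estimate

We use the matrix Chernoff inequality [16]. Let $X_k$ be independent positive semidefinite $n\times n$ matrices with $\|X_k\|\le\varrho$ and $\sum_k\mathbb EX_k=\mathrm{Id}$. Then $\sum_kX_k\succeq\frac12\mathrm{Id}$ with probability at least $1-ne^{-1/(8\varrho)}$.

**Lemma C.1.** *Let $\ell\in D\subset[n]$. There is a set $R\subset\Omega_0-\ell$ with $|R|\le2|D|L^2/p$ and the following property. Let $T\subset[n]-\ell$ have a product law with $q_j\ge p$ for $j\ne\ell$. Outside an event of negligible probability, if $A_{T+\ell}$ is injective, then*

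$$\sum_{j\in\Omega_0\setminus(R+\ell)}g_j(T)^2\le1+\frac{2EL^2}{p^2}\,\|\Gamma|_{T\setminus D}\|_2^2.$$

*Proof.* Write $y_T=A\gamma$, where $\gamma_\ell=1/d$, $\gamma_j=-\Gamma_j$ on $T$, and $\gamma$ vanishes elsewhere. Only finitely many vectors $\gamma$ occur, so we may fix $\epsilon>0$ with $\epsilon\|\gamma\|_2^2\le1$ for all of them. For $j\in\Omega_0-\ell$ put $z_j=A^*b_j$. Then $g_j(T)=\langle z_j,\gamma\rangle$ and $\|z_j\|_2^2\le E/p$.

Set $\tau=p/L^2$ and $B=2E/(p\tau)$. Let $\Sigma_0$ be diagonal, with entries $\epsilon$ on $D$ and $B$ elsewhere. Choose weights $\nu_j\in(0,1]$ that maximize

$$\tau\sum_j\ln\nu_j-\ln\det\Sigma,\qquad\text{where }\Sigma=\Sigma_0+\sum_j\nu_jz_jz_j^*.$$

The maximum exists because $\Sigma\succeq\Sigma_0\succ0$. At the maximum, $\nu_j\langle z_j,\Sigma^{-1}z_j\rangle\le\tau$, with equality on $R:=\{j:\nu_j<1\}$.

Obtain $\Sigma'$ from $\Sigma$ by adding $B$ to the diagonal entries in $D$. Then $\Sigma'\succeq B\,\mathrm{Id}$, so $\langle z_j,\Sigma'^{-1}z_j\rangle\le\tau/2$. The matrix $\Sigma^{-1}-\Sigma'^{-1}$ lies between $0$ and $\Sigma^{-1}$ and has rank at most $|D|$. Therefore

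$$|R|\,\tau/2\le\sum_j\nu_j\langle z_j,(\Sigma^{-1}-\Sigma'^{-1})z_j\rangle\le|D|.$$

The set $T$ can be coupled to contain a $p$-random subset of $\Omega_0-\ell$. Conjugate by $\Sigma^{-1/2}$, split $\Sigma_0$ into small deterministic summands, and apply the matrix Chernoff inequality with $\varrho=L^{-2}$. With probability at least $1-ne^{-L^2/8}$,

$$\Sigma_0+p^{-1}\sum_{j\in T\cap\Omega_0}\nu_jz_jz_j^*\succeq\tfrac12\Sigma.$$

Evaluate both sides at $\gamma$. Since $g_j(T)=0$ on $T$, we get

$$\sum_j\nu_j\,g_j(T)^2\le\langle\gamma,\Sigma_0\gamma\rangle\le1+B\,\|\Gamma|_{T\setminus D}\|_2^2.$$

As $\nu_j=1$ outside $R$, the lemma follows. □
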